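# Generalization from a Single Shaded Image: Universal Recognition of Typical Surfaces of Finite Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moses and Ullman showed that when objects are arbitrary collections of Lambertian patches, every image function invariant to viewpoint and illumination is constant. They left open the case of surfaces and of other materials. We show that for surfaces of finite smoothness the answer is reversed. Fix $t>1$, and consider objects whose shape and albedo are both of class $C^t$. For a typical shape, in the sense of both Baire category and prevalence, any connected piece of one noiseless grey-level image determines the visible shape up to a bas-relief transformation, and the albedo up to a factor. No boundary data are used, and neither the lighting nor the material is known. We assume weak perspective projection and shading by a reflectance map. The true map must be analytic and satisfy three nondegeneracy conditions, which hold for Lambertian surfaces in oblique light. It follows that on unoccluded, unshadowed views there is an exactly consistent universal recognition function that separates typical objects up to affine equivalence. For uniform albedo we also allow competitors that are merely $C^1$. No piece of an obliquely lit Lambertian image of a Baire-typical $C^1$ or $C^2$ surface is a Lambertian image of another $C^1$ surface, apart from depth shift and reversal. This last statement is false for $C^3$ surfaces.

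**Keywords:** object recognition, invariance, shape from shading, bas-relief

## 1. Introduction

The image of an object changes with the viewpoint, the lighting and the material. How much must a system know about the objects in order to discount these changes? Moses and Ullman (1998) separated three possibilities. Processing may be *universal*, adapted to a *class* of objects, or tailored to stored *models*. They proved that universal processing cannot succeed for objects made of points, contours or Lambertian patches, and left open what happens for surfaces and for other materials. We show that for typical surfaces of finite smoothness it can succeed, and that a single image then determines the affine shape of the visible surface.

### 1.1. Patches and surfaces

Two objects are *reachable* if they are joined by a finite sequence of objects in which neighbors share an image. An invariant cannot separate reachable objects. Any two collections of patches are reachable, because their normals can be changed one at a time.

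The normals of a surface are tied together by its depth function $z$. Under a reflectance map $R$, a small change $\delta z$ alters the logarithm of the image by approximately $V\cdot\nabla\delta z$, where $V=\nabla\log R(\nabla z)$. Fine ridges running along $V$ therefore produce almost no contrast. If the surface has fine ridges of every orientation, this blind direction can be seen in the image. A competing surface must have the same blind direction, or else be less smooth. The grey level and the blind direction then give two equations for the two slopes.

### 1.2. The goal of this paper

We ask which objects share an image with a typical surface when the viewpoint, lighting, material and albedo are all unknown. One ambiguity is unavoidable. A *bas-relief* of $z$ is a surface

$$w=\lambda z+b\cdot x+c,\qquad\lambda\neq0 \tag{1}$$

(Belhumeur, Kriegman and Yuille, 1999). It has the same image as $z$ under the reflectance map $q\mapsto R((q-b)/\lambda)$. Our goal is to determine when this is the only ambiguity.

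### 1.3. Previous results

The nonexistence of viewpoint invariants for point sets is due to Burns, Weiss and Riseman (1992), Clemens and Jacobs (1991), and Moses and Ullman (1992). Chen, Belhumeur and Jacobs (2000) obtained a negative result for illumination by constructing a Lambertian object that produces two given images; see also Soatto (2011). An object constructed from its images is in general only as smooth as those images. This is one derivative less than the smoothness of the objects that produced them, and our results depend on that loss.

Some positive results are known. Vedaldi and Soatto (2005) constructed viewpoint invariants of surface markings. Kunsberg and Zucker (2018) found image contours that are nearly invariant under changes of rendering. Classical uniqueness theorems for shape from shading assume a known imaging model and use singular points or boundaries (Bruss, 1982; Oliensis, 1991). Xiong et al. (2015) proved local uniqueness under unknown light, up to four choices, for generic Lambertian patches that are exactly quadratic and have uniform albedo.

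The idea that shading acts on fine relief as a directional filter is not ours. It appears in Kube and Pentland (1988). Koenderink and Pont (2003) used it to estimate the light direction on isotropic Gaussian surfaces, and Karlsson, Pont and Koenderink (2008) analyzed the bias caused by anisotropy. We know of no earlier derivation of uniqueness of shape from it. The argument of Section 5 is related to the impossible images of Horn, Szeliski and Yuille (1993), and to the destruction of invariant curves of twist maps (Herman, 1983).

### 1.4. Summary of our results

Let shape and albedo be of class $C^t$, $t>1$, and let the true reflectance map be *admissible* (Definition 1). Our main result is that a typical shape shares no connected piece of its image with any $C^t$ object other than its bas-reliefs (Propositions 3 and 5). The competing reflectance map may be any positive smooth function. This yields a universal recognition function for unoccluded, unshadowed views (Proposition 6).

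For uniform albedo and Baire-typical $C^1$ or $C^2$ shapes, local uniqueness holds against all $C^1$ competitors, at points where the true reflectance map has nonzero gradient and the competing one has curved level lines (Proposition 8). We also show that this fails at $C^3$, and that for $t\ge2$ two of the three admissibility conditions are necessary (Proposition 9).

Section 2 defines the imaging model. Section 3 introduces the property of surfaces that we need and shows that it is typical. Sections 4 and 5 contain the uniqueness results, Section 6 their limits, and Section 7 a discussion. The proofs of five claims are given in the Appendix.

## 2. Images and recognition functions

*Smooth* means $C^\infty$. For nonintegral $t$, $C^t$ is the Hölder class; on open sets the condition is understood locally. The closed unit disc is denoted by $D$.

A *reflectance map* is a positive smooth function $R$ on an open subset of the gradient plane. It combines the effects of a distant illumination and a material. A surface $z(x)$, $x\in U\subset\mathbb R^2$, with albedo $\rho>0$ has the image

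$$I(x)=\rho(x)\,R(\nabla z(x)). \tag{2}$$

For a smooth function $F$ on the gradient plane, put

$$K_F=F_2^2F_{11}-2F_1F_2F_{12}+F_1^2F_{22},$$

where subscripts denote derivatives. We call $F$ *curved* at $p$ if $K_F(p)\ne0$, that is, if its level line through $p$ is regular and has nonzero curvature. Thus $R$ and $\log R$ are curved at the same points. Let $\theta_F$ be the angle of $\nabla F$. The Jacobian of $(F,\theta_F)$ is $K_F/|\nabla F|^2$, so this pair is a local coordinate system wherever $F$ is curved.

**Definition 1.** A reflectance map $R$ is *admissible* if it is real analytic on a connected domain and the following conditions hold.

- **(A1)** It is curved at some point.
- **(A2)** There is no nonzero $(\alpha,\beta)\in\mathbb R\times\mathbb R^2$ for which $(\alpha p+\beta)\cdot\nabla\log R(p)$ is constant.
- **(A3)** There is no $p_0$ such that $R(p_0+v)=R(p_0-v)$ for all small $v$.

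Condition (A1) excludes maps whose level lines are all straight, and (A2) excludes power laws and exponentials. Condition (A3) prevents a convex-concave flip across a set of points with gradient $p_0$. If only (A3) fails, we may remove such $p_0$ from the domain and work on connected regions that avoid them.

The Lambertian map for a light vector $l\neq0$ is

$$R_l(p)=\frac{l_3-l_1p_1-l_2p_2}{\sqrt{1+|p|^2}},$$

restricted to the set where it is positive. The light is *oblique* if $(l_1,l_2)\neq0$.

**Proposition 1.**

*(a) An analytic reflectance map on a connected domain with a strict local maximum satisfies (A1) and (A2).*

*(b) If $R_l(p)=R_{l'}(\lambda p+b)$ on an open set and $\lambda\ne0$, then $b=0$, $\lambda=\pm1$ and $l'=(\lambda l_1,\lambda l_2,l_3)$.*

*(c) The map $R_l$ is curved except at its maximum, and it is admissible if $l$ is oblique.*

**Proof:** (a) A regular level slightly below the maximum contains a closed curve, which has nonzero curvature somewhere. If (A2) failed, evaluation at the maximum would show that the constant is zero. Then $R$ would be constant along the flow of $\alpha p+\beta$, and hence on a segment through the maximum.

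(b) Square the identity and clear denominators. The irreducible polynomial $1+|p|^2$ must divide $1+|\lambda p+b|^2$. This forces $b=0$ and $\lambda^2=1$, and the formula for $l'$ follows.

(c) The level lines are central projections of circles on the sphere that are not great circles. They are therefore nondegenerate conics. A failure of (A2) would give a one-parameter family of maps $p\mapsto\lambda p+b$ that multiply $R_l$ by constants, contrary to (b). By (b), condition (A3) can fail only if $l_1=l_2=0$. □

**Definition 2.** The universe $\mathcal U_t$ consists of the connected $C^t$ surfaces in space that are graphs in some direction and carry a positive $C^t$ albedo. To form an *image*, apply a similarity after which the whole surface is a $C^t$ graph over an open set. Then use Eq. 2 with any admissible map defined at all gradients of that graph. A function of images is *consistent* if it has the same value on all images of each object.

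Two objects are *affinely equivalent* if an invertible affine map takes one surface to the other and preserves the albedo up to a constant factor.

## 3. Rough points

Fix $t>1$ and an integer $m\ge t+1$, and set

$$\tau=\min(1,t-1),\qquad\eta=\frac{\tau}{t+\tau},\qquad\omega=t-1+\eta.$$

We measure a surface near a point $x_0$ with elongated filters of width $\ell$ and length $r=\ell^{1-\eta}$. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^2$. For a unit vector $n$, its rotation $e$ by a right angle, and an integer $0\le i<r/\ell$, let

$$\varphi_i(x)=\frac1{r\ell}\,(\partial_2^m\psi)\left(\frac{e\cdot(x-x_0)}{r},\ \frac{n\cdot(x-x_0)}{\ell}-i\right).$$

These filters have a fixed $L^1$ norm. Their supports are disjoint and lie within distance $3r$ of $x_0$. Put

$$\Lambda_i(z)=\int\varphi_i\,\partial_nz\,dx,\qquad\Lambda^*_{n,\ell}(z)=\max_i|\Lambda_i(z)|.$$

**Definition 3.** Let $z\in C^t$. The point $x_0$ is *rough* if, for every unit vector $n$,

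$$\limsup_{\ell\to0}\ \ell^{-\omega}\Lambda^*_{n,\ell}(z)=\infty.$$

The point $x_0$ is *free* if the following holds. Whenever $w$ and a vector-valued $h$ are $C^t$, $E(h,p,q)$ is smooth, and $E(h,\nabla z,\nabla w)=0$ near $x_0$, the vector $E_p$ is a scalar multiple of $E_q$ at $x_0$.

A surface is *distinctive* if its free points are dense.

Roughness can be tested on the surface. Freeness is the consequence that we will use.

### 3.1. The blind direction

**Proposition 2.** *Let $h,z,w\in C^t$, let $E$ be smooth, and let $V=E_p$ and $W=E_q$ at $x_0$. Then, uniformly in $n$ and $i$,*

$$\int\varphi_i\,E(h,\nabla z,\nabla w)\,dx=(V\cdot n)\Lambda_i(z)+(W\cdot n)\Lambda_i(w)+O(\ell^\omega). \tag{3}$$

*In particular, every rough point is free.*

**Proof:** Let $\hat h,\hat z,\hat w$ be the Taylor polynomials of degree $\lfloor t\rfloor$ at $x_0$. Within distance $3r$ of $x_0$, we have $h-\hat h=O(r^t)$, and the gradients of $z-\hat z$ and $w-\hat w$ are $O(r^{t-1})$. All arguments of $E$ stay within $O(r^\tau)$ of their values at $x_0$. The mean value theorem gives

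$$E(h,\nabla z,\nabla w)=V\cdot\nabla z+W\cdot\nabla w+g+O(r^{t-1+\tau}),$$

where $g=E(\hat h,\nabla\hat z,\nabla\hat w)-V\cdot\nabla\hat z-W\cdot\nabla\hat w$ is a fixed smooth function. By the choice of $\eta$, we have $r^{t-1+\tau}=\ell^\omega$.

On every line parallel to $n$, both $\varphi_i$ and $\partial_e\varphi_i$ annihilate polynomials of degree less than $m$. Hence $\int g\varphi_i=O(\ell^m)$, and

$$\int\varphi_i\,\partial_ez=-\int z\,\partial_e\varphi_i=O(\ell^t/r)=O(\ell^\omega).$$

The same estimate holds for $w$. This proves Eq. 3.

Suppose that $E(h,\nabla z,\nabla w)=0$ and that $V$ is not a multiple of $W$. Choose $n$ with $W\cdot n=0$ and $V\cdot n\ne0$. Eq. 3 gives $\Lambda^*_{n,\ell}(z)=O(\ell^\omega)$, so $x_0$ is not rough. □

Applied to the logarithm of Eq. 2, with $V=\nabla\log R(\nabla z(x_0))$, the proposition gives

$$\max_i\left|\int\varphi_i\log I\right|=|V\cdot n|\,\Lambda^*_{n,\ell}(z)+O(\ell^\omega). \tag{4}$$

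At a rough point, the left side is $O(\ell^\omega)$ exactly when $n\perp V$. A fixed bank of oriented filters therefore identifies the blind direction from the image alone, wherever $V\ne0$.

### 3.2. Typical surfaces

A set is *residual* if it contains a countable intersection of dense open sets. A Borel set is *shy* if some compactly supported probability measure gives measure zero to all its translates. A set is *prevalent* if its complement lies in a shy set. Shy sets have empty interior (Hunt, Sauer and Yorke, 1992).

**Proposition 3.** *Let $t<s<t+\eta/2$. Let $Z$ be a centered stationary Gaussian field whose spectral density lies between two positive multiples of $(1+|\xi|)^{-2s-2}$. For every $z_0\in C^t(D)$, almost surely every rational interior point is rough for $z_0+Z$. Consequently, the distinctive surfaces are both prevalent and residual in $C^t(D)$.*

**Proof:** The sample paths of $Z$ are in $C^{t'}$ for every $t'<s$. Fix $x_0$, write $z=z_0+Z$, and put $\kappa=(t+\eta/2-s)/2>0$. Choose an integer $j$ with $j\kappa\ge t+2$. For small $\ell$ there are at least $j$ filters in each direction.

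For a unit vector $c\in\mathbb R^j$, let $f=\sum_{i<j}c_i\,\partial_n\varphi_i$. Since the supports are disjoint, $\|f\|_2$ is a constant multiple of $\ell^{-1}(r\ell)^{-1/2}$. Scaling gives $\|f\|_{H^k}\le C\ell^{-k}\|f\|_2$ for integers $k\geq0$, and interpolation gives the same bound for $k=s+1$. Therefore

$$\|f\|_{H^{-s-1}}\ge\frac{\|f\|_2^2}{\|f\|_{H^{s+1}}}\ge C^{-1}\ell^{s-1+\eta/2}=C^{-1}\ell^{\omega-2\kappa}.$$

The standard deviation of $\sum c_i\Lambda_i(Z)=-\int Zf$ is comparable to the left side. Thus the Gaussian vector $(\Lambda_i(z))_{i<j}$ has density at most $C\ell^{-j(\omega-2\kappa)}$, whatever its mean. It follows that

$$\Pr\big[\Lambda^*_{n,\ell}(z)\le2\ell^{\omega-\kappa}\big]\le C\ell^{j\kappa}\le C\ell^{t+2}.$$

Take a net of directions with mesh $\ell^{t+1}$ and $O(\ell^{-t-1})$ elements. The probability that this event occurs for some direction in the net is $O(\ell)$, which is summable over dyadic $\ell$.

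Rotating $n$ by an angle $\delta$ changes $\Lambda_i(z)$ by at most $C\|z\|_{C^1}\delta/\ell$. Passing from the net to an arbitrary direction therefore costs $O(\ell^t)=o(\ell^{\omega-\kappa})$. By the Borel–Cantelli lemma, almost surely

$$\Lambda^*_{n,\ell}(z)\ge\ell^{\omega-\kappa}\quad\text{for all }n\text{ and all small dyadic }\ell. \tag{5}$$

Hence $x_0$ is rough.

For a large integer $N$, let $F_N$ be the set of $z$ for which some $n$ satisfies $\Lambda^*_{n,\ell}(z)\le N\ell^\omega$ for all $\ell\le1/N$. This set is closed, since the circle of directions is compact. The union of the $F_N$ is the set of surfaces that are not rough at $x_0$.

Condition $Z$ on a large ball of $C^{t'}(D)$, with $t'$ nonintegral and $t<t'<s$. The resulting measure has compact support in $C^t(D)$. It gives measure zero to every translate of the union of the $F_N$ over all $N$ and all rational $x_0$. That union is therefore shy, and each $F_N$ is nowhere dense. □

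The field $Z$ need not be isotropic, and its amplitude may be arbitrarily small. Every $s>1$ is covered by taking $t$ close to $s$. For these surfaces, Eqs. 4 and 5 also give a rate: along dyadic scales, the direction $n_\ell$ that minimizes the left side of Eq. 4 satisfies $|V\cdot n_\ell|=O(\ell^\kappa)$.

### 3.3. Changes of viewpoint

**Proposition 4.** *An invertible affine map of space takes a free point to a free point, provided that the transformed surface is a $C^t$ graph near that point.*

**Proof:** Ignoring translations, write the map as $\tilde x=Ax+cz$, $\tilde z=b\cdot x+c_3z$. On the surface, $x\mapsto\tilde x$ is a local $C^t$ diffeomorphism with derivative $X=A+c\,p^T$, where $p=\nabla z$.

Suppose that $\tilde E(\tilde h,\nabla\tilde z,\nabla\tilde w)=0$. Pull $\tilde h$ and $\tilde w$ back to $C^t$ functions $h$ and $w$ of $x$. The old and new gradients are related by

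$$X^T\tilde p=b+c_3p,\qquad X^T\tilde q=q.$$

Substitution gives a smooth relation $E(h,\nabla z,\nabla w)=0$. Differentiating the two formulas, we obtain

$$X^Td\tilde p=(c_3-c\cdot\tilde p)\,dp,\qquad X^Td\tilde q=dq-(c\cdot\tilde q)\,dp.$$

Hence

$$E_q=X^{-1}\tilde E_{\tilde q},\qquad E_p=(c_3-c\cdot\tilde p)X^{-1}\tilde E_{\tilde p}-(c\cdot\tilde q)E_q.$$

The vector $(c,c_3)$ is the image of the vertical, so it is transverse to the new surface. Thus $c_3-c\cdot\tilde p\ne0$. If $E_p$ is a multiple of $E_q$, then $\tilde E_{\tilde p}$ is a multiple of $\tilde E_{\tilde q}$. □

Being distinctive is therefore a property of a surface in space. The same surface is distinctive in all views at once.

## 4. Universal recognition functions

We use the following consequence of Sard's theorem several times. *A smooth function whose gradient vanishes on a connected set is constant on that set.* Indeed, its values there form an interval of measure zero.

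### 4.1. Consistency with respect to illumination and material

**Proposition 5.** *Let $t>1$, let $U$ be open and connected, and let $z\in C^t(U)$ be distinctive. Let $R$ be admissible and let $S$ be any reflectance map. Suppose that $w,\rho,\sigma\in C^t(U)$, that $\rho,\sigma>0$, and that*

$$\rho\,R(\nabla z)=\sigma\,S(\nabla w)\quad\text{on }U.$$

*Then $w$ is a bas-relief of $z$ on $U$, and $\sigma/\rho$ is constant. If $R$ and $S$ are both Lambertian, then $w=\pm z+c$.*

**Proof:** Put $L=\log R$, $M=\log S$ and $a=\log(\rho/\sigma)$. The hypothesis becomes

$$a+L(\nabla z)=M(\nabla w). \tag{6}$$

We will show that $L$ and $M$ have the same derivatives up to a change of scale:

$$(\partial^\gamma M)(\nabla w(x))=\mu(x)^{|\gamma|}\,(\partial^\gamma L)(\nabla z(x))\quad\text{for all }|\gamma|\ge1. \tag{7}$$

The argument consists of four claims, which are proved in the Appendix.

**Claim 1.** *If $F$ is smooth and $F(a(x),\nabla z(x))=0$ on an open set, then all derivatives of $F(a,p)$ with respect to $p$ also vanish at these arguments.*

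**Claim 2.** *On a dense subset of $U$, Eq. 7 holds with $\mu(x)\neq0$.*

**Claim 3.** *At every point of $U$, Eq. 7 holds for a unique $\mu(x)$. The function $\mu$ is continuous.*

**Claim 4.** *Let $\nu=\nabla z-\mu\nabla w$. The pair $(\mu,\nu)$ is constant near every point where $\mu\ne0$.*

Choose a point where $\mu\ne0$. The set on which $(\mu,\nu)$ has the same value as at this point is closed by Claim 3 and open by Claim 4. It is therefore all of $U$. Thus $\nabla z=\mu\nabla w+\nu$ with constant coefficients, which gives Eq. 1.

By Eq. 7, the function $M(q)-L(\mu q+\nu)$ has zero gradient on the connected set $\nabla w(U)$. It is therefore constant there. By Eq. 6, $a$ is constant.

If $S$ is Lambertian, it is analytic. Eq. 7 then shows that $S(q)$ is a constant multiple of $R(\mu q+\nu)$ on an open set. When $R$ is also Lambertian, Proposition 1(b) gives $\mu=\pm1$ and $\nu=0$. □

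The set $U$ may be arbitrarily small. The proposition thus applies to any connected lit region of a partly occluded object, as long as both interpretations obey Eq. 2 there.

### 4.2. Consistency with respect to viewpoint

**Proposition 6.** *For every $t>1$ there is a consistent recognition function on $\mathcal U_t$ with the following property. It takes different values on any two objects that are not affinely equivalent and of which at least one is distinctive. If only Lambertian images in oblique light are allowed, affine equivalence can be replaced by similarity, including reflections.*

**Proof:** Suppose that a distinctive object $O$ shares an image with $O'$. By Proposition 4, $O$ is distinctive in the view that produced this image. By Proposition 5, $O'$ is affinely equivalent to $O$. By Proposition 4 again, $O'$ is distinctive.

If an image $I$ is produced by a distinctive object, let $f(I)$ be the affine equivalence class of that object. This is well defined by the preceding paragraph. On all other images, let $f$ take one additional value.

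Every image of a distinctive object receives the class of that object. Every image of any other object receives the additional value. Hence $f$ has the required properties. The Lambertian case follows in the same way from the last statement of Proposition 5. □

The function $f$ does not depend on the set of objects to be recognized. Its consistency holds for all objects of $\mathcal U_t$ and all their images. Typicality is needed only for discrimination.

### 4.3. Finite precision

**Proposition 7.** *Let $t>1$ be nonintegral. Fix a distinctive $z\in C^t(D)$, a positive $\rho\in C^t(D)$, an admissible $R$ defined on $\nabla z(D)$, and constants $C_0,C_1,\dots$. Consider competitors satisfying*

$$\|w\|_{C^t},\ \|\log\sigma\|_{C^t}\le C_0,\qquad\|\log S\|_{C^j(\mathbb R^2)}\le C_j\quad\text{for all }j.$$

*For every $\epsilon>0$ there is a $\delta>0$ with the following property. If the two images differ by at most $\delta$ on a $\delta$-dense set of pixels, then $w$ is within $\epsilon$ in $C^1$ of a bas-relief of $z$.*

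**Proof:** Otherwise, take counterexamples with $\delta\to0$. By the Arzelà–Ascoli theorem, along a subsequence $w$ and $\log\sigma$ converge in $C^1$, and $\log S$ converges locally with all its derivatives. The limits obey the same bounds and reproduce the image exactly. By Proposition 5, the limit of $w$ is a bas-relief of $z$, a contradiction. □

## 5. Competitors that are merely $C^1$

Proposition 5 requires the competitor to belong to the same smoothness class as the true surface. We now allow every surface with a continuous normal to compete. The albedo is uniform in this section.

Linearization no longer suffices, since the competitor can be much rougher than the true surface. Instead we use the fact that the characteristics of a $C^1$ solution minimize an action, as light rays do. Suitable fine relief acts as a strong lens on rays of every wrong direction. Such rays cannot be minimizing.

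**Proposition 8.** *For $k=1$ and $k=2$ there is a residual set of $z\in C^k(D)$ with the following properties.*

*(a) Let $R,S$ be reflectance maps, let $w\in C^1$, and suppose that $R(\nabla z)=S(\nabla w)$ near an interior point $x_0$. If $\nabla R(\nabla z(x_0))\ne0$ and $S$ is curved at $\nabla w(x_0)$, then $w$ is a bas-relief of $z$ near $x_0$.*

*(b) If $w\in C^1$, $l$ is oblique, and $R_l(\nabla z)=R_{l'}(\nabla w)$ on a connected open set, then $w=\pm z+c$ on that set.*

**Proof:** We use the following claim, proved in the Appendix. In it, $R$ and $S$ need not be positive.

**Claim 5.** *For a residual set of $z\in C^k(D)$, the following holds at every rational interior point $x$. If $R,S$ are smooth, $w\in C^1$, $R(\nabla z)=S(\nabla w)$ near $x$, and $S$ is curved at $\nabla w(x)$, then $\nabla R(\nabla z(x))$ is a multiple of $\nabla S(\nabla w(x))$.*

Take $z$ in this set. We first note that

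$$F(\nabla z)=0\text{ on an open set}\quad\Longrightarrow\quad\nabla F(\nabla z)=0\text{ on that set}. \tag{8}$$

To see this, apply Claim 5 with $R=F$ and $w=0$. For $S$ take a quadratic that vanishes at $0$, is curved there, and has any prescribed nonzero gradient. At rational points, $\nabla F(\nabla z)$ is then a multiple of every nonzero vector, so it vanishes. Continuity gives Eq. 8. By iteration, a nonzero analytic function on a connected domain cannot vanish at $\nabla z$ on an open set.

(a) By Claim 5 and continuity, $\nabla R(\nabla z)$ and $\nabla S(\nabla w)$ are parallel near $x_0$. Thus $(S,\theta_S)(\nabla w)=(R,\theta_R)(\nabla z)$, for suitable branches of the angles modulo $\pi$. Since $S$ is curved, we can solve this as $\nabla w=\Phi(\nabla z)$ on a disc $B$. Here $\Phi$ is smooth and $S\circ\Phi=R$.

For a rational $x\in B$ and a vector $v\ne0$, choose a quadratic $S'$ that is curved at $\nabla w(x)$ and has gradient $v$ there. Claim 5, applied to $S'\circ\Phi$ and $S'$, shows that $D\Phi^Tv$ is a multiple of $v$. Hence $D\Phi$ is a scalar matrix on $\nabla z(B)$.

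Apply Eq. 8 to $\partial_2\Phi^1$, $\partial_1\Phi^2$ and $\partial_1\Phi^1-\partial_2\Phi^2$. It follows that all second derivatives of $\Phi$ vanish on $\nabla z(B)$. By Sard's theorem, $D\Phi$ is a constant scalar $\lambda$ there. By the same theorem, $\Phi(p)-\lambda p$ is constant there. Finally, $\lambda\ne0$ because $\nabla R=D\Phi^T\nabla S\neq0$.

(b) Neither $\nabla z$ nor $\nabla w$ is constant on a disc, since $R_l(\nabla z)$ would then be constant there. By Proposition 1(c), part (a) therefore applies on a dense open set. There we have locally $\nabla w=\lambda\nabla z+b$.

The analytic function $R_l(p)-R_{l'}(\lambda p+b)$ vanishes at $\nabla z$ on an open set, so it is identically zero. Proposition 1(b) gives $b=0$, $\lambda=\pm1$ and $l'=(\lambda l_1,\lambda l_2,l_3)$. Since $l$ is oblique, the sign $\lambda$ is the same everywhere. Continuity completes the proof. □

## 6. The limits of uniqueness

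**Proposition 9.**

*(a) Let $z\in C^3$ and $\nabla R(\nabla z(x_0))\ne0$. Near $x_0$ there are solutions $w\in C^2$ of $R(\nabla w)=R(\nabla z)$ that are not bas-reliefs of $z$. If $z$ is smooth, they can be chosen smooth.*

*(b) Let $t\ge2$, and let $R$ be nonconstant and analytic on a connected domain. If (A1) or (A2) fails, then for every distinctive $z$ and every positive $C^t$ albedo, the conclusion of Proposition 5 fails on some disc, with $S=R$.*

**Proof:** (a) The image is of class $C^2$. The noncharacteristic Cauchy problem for a first-order equation with $C^2$ coefficients and $C^2$ data has a local $C^2$ solution, which is smooth if the coefficients and data are smooth (Hartman, 1964, Chapter VI). On a line through $x_0$ transverse to $\nabla R(\nabla z(x_0))$, prescribe $w=z+g$. Here $g$ is any smooth function vanishing to first order at $x_0$. This gives an infinite-dimensional family of germs, whereas the bas-reliefs have four parameters.

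(b) In each case we find $\zeta\in C^t$ with $\nabla\zeta\ne0$ on a disc, such that $w=z+g(\zeta)$ is a competitor for every small smooth $g$. This is again an infinite-dimensional family. The nonvanishing conditions used below hold on some disc by Claim 1, whose proof uses only that $z$ is distinctive.

Suppose that $(\alpha p+\beta)\cdot\nabla\log R=c$. Take $\zeta=\alpha z+\beta\cdot x$ on a disc where $\alpha\nabla z+\beta\ne0$. The flow of $\alpha p+\beta$ carries $\nabla z$ to $\nabla w$ in time

$$u=\alpha^{-1}\log(1+\alpha g'(\zeta)),$$

with $u=g'(\zeta)$ if $\alpha=0$. Thus $R(\nabla w)=e^{cu}R(\nabla z)$. The albedo $\sigma=\rho e^{-cu}$ is $C^t$ and reproduces the image.

Suppose instead that (A1) fails, and work where $\nabla R(\nabla z)\ne0$. Let $T(p)$ and $N(p)$ be the unit tangent and normal to the level lines of $R$. These lines are straight, so $dT=k\,N\,(N\cdot dp)$ for a smooth function $k(p)$. Substitute $p=\nabla z(x)$ and define the forms

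$$\vartheta=T\cdot dx,\qquad\pi=k\,T\cdot dp.$$

The identity $\sum dp_i\wedge dx_i=0$ gives $d\vartheta=-\pi\wedge\vartheta$.

Choose $C^{t-1}$ coordinates $(u,y)$ in which the integral curves of $N(\nabla z)$ are the lines $y=\text{const}$. Put $f(u,y)=\int_0^u\pi(\partial_u)\,du$. By Stokes' theorem,

$$\partial_yf=\big[\pi(\partial_y)\big]_0^u-\int_0^ud\pi(\partial_u,\partial_y)\,du.$$

Both $\pi$ and $d\pi$ are pullbacks of smooth forms by a $C^{t-1}$ map, so they are $C^{t-2}$. Hence $f\in C^{t-1}$.

Now $(df-\pi)\wedge\vartheta=0$, so $e^f\vartheta$ is closed. It equals $d\zeta$ for some $\zeta\in C^t$. The gradient $\nabla w=\nabla z+g'(\zeta)e^fT$ lies on the same straight level line as $\nabla z$, and we may take $\sigma=\rho$. □

## 7. Summary and Discussion

Table 1 compares our results with the result for patches.

*Table 1.* Objects that share an image with a given object.

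| True object | Competitors | Ambiguity |
|---|---|---|
| Lambertian patches | Lambertian patches | Any two objects are reachable (Moses and Ullman, 1998) |
| Typical $C^t$ shape, $t>1$; $C^t$ albedo; admissible map | $C^t$ shape and albedo; any reflectance map | Bas-relief and albedo scale only (Proposition 5) |
| Baire-typical $C^1$ or $C^2$ shape; uniform Lambertian; oblique light | $C^1$ shape; uniform Lambertian; any point light at infinity | Depth shift and reversal only (Proposition 8) |
| Any $C^3$ shape; uniform albedo; $\nabla R\ne0$ | $C^2$ shape; same map | Locally infinite-dimensional (Proposition 9) |

The impossibility of universal recognition thus does not carry over from patches to surfaces. The knowledge needed to generalize from one image can be as weak as a smoothness class, with no restriction on overall shape and no stored models. Within that class, typical objects have a complete invariant up to the unavoidable affine ambiguity.

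The restrictions should be kept in view. In Proposition 5 the albedo must be as smooth as the shape. The image of a $C^t$ object is $C^{t-1}$, and it can always be explained as a flat picture with a $C^{t-1}$ albedo. Exact uniqueness uses detail at arbitrarily small scales. Proposition 7 gives stability at finite precision, but no rate, and we give no efficient algorithm for the full reconstruction. Interreflections and shadow boundaries lie outside our model.

Moses and Ullman also asked whether fixed local filters could produce a representation that is insensitive to illumination. Eq. 4 suggests a different use for such filters. Their responses do depend on the illumination, but the orientation at which they fall silent supplies the second equation that shape from shading lacks.

## Appendix: Proofs of the claims

**Proof of Claim 1:** Apply freeness with $h=a$, $w=0$ and $E=F$. Since $E_q=0$, we obtain $F_p=0$ at every free point, and hence everywhere by continuity. Repeat the argument for the components of $F_p$. □

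**Proof of Claim 2:** The open set where $K_L(\nabla z)\ne0$ is dense. Otherwise Claim 1 would give the analytic function $K_L$ a zero of infinite order, contrary to (A1). It therefore suffices to consider a free point $x_0$ of this set. Let $a_0,p_0,q_0$ be the values of $a,\nabla z,\nabla w$ there.

By Eq. 6, $\nabla L(\nabla z)$ is a multiple of $\nabla M(\nabla w)$ at every free point. Thus both vectors are nonzero at $x_0$, and by continuity they are parallel near $x_0$. Choose branches of their angles modulo $\pi$ that agree at $x_0$. Since $L$ is curved at $p_0$, the equations

$$L(\Psi(a,q))=M(q)-a,\qquad\theta_L(\Psi(a,q))=\theta_M(q) \tag{9}$$

define a smooth map $\Psi$ near $(a_0,q_0)$. Near $x_0$ we have $\nabla z=\Psi(a,\nabla w)$.

Apply freeness to $E=v\cdot(p-\Psi(a,q))$. Every vector $v$ is a multiple of $\Psi_q^Tv$, so $\Psi_q$ is a nonzero scalar matrix at free points. In particular, $\Psi(a,\cdot)$ has a smooth local inverse $\Phi(a,\cdot)$. By continuity, $\Phi_p(a(x),\nabla z(x))$ is scalar for all $x$ near $x_0$.

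Apply Claim 1 to $\partial_2\Phi^1$, $\partial_1\Phi^2$ and $\partial_1\Phi^1-\partial_2\Phi^2$. In the Taylor series of $\Phi(a_0,\cdot)$ at $p_0$, the first component then depends only on $p_1$, the second depends only on $p_2$, and their derivatives are equal. The series is therefore affine, with a scalar linear part.

It follows that the Taylor series of $\Psi(a_0,\cdot)$ is $p_0+\mu(q-q_0)$, with $\mu\ne0$. Substitution in the first equation of Eq. 9 gives Eq. 7. □

**Proof of Claim 3:** Let $x_1\in U$. By (A3) and analyticity, some derivative $\partial^\gamma L$ of odd order is nonzero at $\nabla z(x_1)$. Near $x_1$, define $\mu$ as the real $|\gamma|$-th root of

$$(\partial^\gamma M)(\nabla w)\big/(\partial^\gamma L)(\nabla z).$$

This is the only value compatible with Eq. 7, and it is continuous. By Claim 2, it satisfies all the relations in Eq. 7 on a dense set. Hence it satisfies them throughout the neighborhood. □

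**Proof of Claim 4:** For $|\gamma|\ge1$, put

$$T_\gamma(q,\mu,\nu)=\partial_q^\gamma\big[L(\mu q+\nu)-M(q)\big].$$

By Eq. 7, all these functions vanish at $(\nabla w(x),\mu(x),\nu(x))$. Fix a point where $\mu\ne0$.

Suppose that a nonzero vector $(\dot\mu,\dot\nu)$ annihilates the differentials of all the $T_\gamma$ with respect to $(\mu,\nu)$. Then the analytic function

$$q\mapsto\nabla L(\mu q+\nu)\cdot(\dot\mu q+\dot\nu)$$

is constant. Substituting $q=(p-\nu)/\mu$ contradicts (A2). Therefore three of the $T_\gamma$ have independent differentials in $(\mu,\nu)$.

By the implicit function theorem and the continuity of $(\mu,\nu)$, on a small disc $B$ we have $(\mu,\nu)=\Gamma(\nabla w)$, with $\Gamma$ smooth. The $q$-derivatives of the three chosen functions are again among the $T_\gamma$, so they vanish at these arguments. Implicit differentiation gives $D\Gamma=0$ on the connected set $\nabla w(B)$. By Sard's theorem, $\Gamma$ is constant there. □

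**Proof of Claim 5:** We show that every $z$ for which the claim fails belongs to one of countably many closed, nowhere dense sets. In this proof the image coordinates are $(x,y)$, and the rational point is the origin.

*A minimizing curve.* Suppose that the claim fails at the origin. After exchanging the axes if necessary, $S_1\ne0$. Solving for $w_x$ gives

$$w_x+H(\nabla z,w_y)=0,$$

where $H(p,q)$ is smooth and $q$ is now a scalar. Since $S$ is curved, $H_{qq}\ne0$. Replacing $w$ by $-w$ and $S(\cdot)$ by $S(-\,\cdot)$ if necessary, we may assume that $H_{qq}>0$.

Let $A(p,v)$ be the local Legendre transform of $H$ in $q$. Then $A_{vv}>0$ and

$$A(p,v)\ge qv-H(p,q),\quad\text{with equality when }v=H_q(p,q).$$

At the origin, $v_0=H_q=S_2/S_1$ and $A_p=-H_p=\nabla R/S_1$. The failure of the claim therefore means that

$$B(p,v):=A_{p_2}-vA_{p_1}$$

is nonzero at $(\nabla z(0),v_0)$.

Choose a small rational closed box $P$ about $\nabla z(0)$. Choose small rational closed intervals $J'$ and $J$ with $v_0\in\operatorname{int}J'$ and $J'\subset\operatorname{int}J$. For some integer $N$ and sign $\varsigma$, we have on $P\times J$

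$$\|A\|_{C^{3,1}}\le N,\qquad A_{vv}\ge1/N,\qquad\varsigma B\ge1/N. \tag{10}$$

Let $b=\max_{v\in J}|v|$. For a sufficiently small rational $T>0$, the rectangle $Q=[-T,T]\times[-3bT,3bT]$ lies in the region considered, and $\nabla z(Q)\subset P$.

By Peano's theorem, there is a curve $y=Y(x)$ on $[-T,T]$ with

$$Y(0)=0,\qquad Y'=H_q(\nabla z,w_y)\in J'.$$

Any Lipschitz curve $G$ with the same endpoints and with slopes in $J$ stays in $Q$. Along it,

$$\frac{d}{dx}w(x,G)=G'w_y-H(\nabla z,w_y)\le A(\nabla z,G'),$$

with equality for $G=Y$. Thus $Y$ minimizes

$$\mathcal A(G)=\int_{-T}^TA(\nabla z(x,G),G')\,dx$$

among these curves.

*The exceptional sets are closed.* Fix the rational point, the choice of axes, and $P,J',J,T,N,\varsigma$. There are countably many such choices. Let $\mathcal F$ be the set of $z\in C^1(D)$ with $\nabla z(Q)\subset P$ for which there exist:

- a function $A$ satisfying Eq. 10;
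- a Lipschitz curve $Y$ with $Y(0)=0$ and slopes in $J'$ that minimizes $\mathcal A$ among curves with the same endpoints and slopes in $J$.

Suppose that $z_j\in\mathcal F$ and $z_j\to z$ in $C^1$. Along a subsequence, $A_j\to A$ in $C^3$, $Y_j\to Y$ uniformly, and $Y_j'\to Y'$ weakly. The limits obey the same bounds. Convexity in $v$ gives $\mathcal A(Y)\le\liminf\mathcal A_j(Y_j)$.

Consider a competitor $G$ for $Y$ whose slopes lie in a compact subset of $\operatorname{int}J$. Adding an affine function that tends to zero makes it a competitor for $Y_j$. Passing to the limit gives $\mathcal A(Y)\le\mathcal A(G)$. For a general competitor, apply this to $(1-\epsilon)G+\epsilon Y$ and let $\epsilon\to0$. Hence $\mathcal F$ is closed in $C^1$, and $\mathcal F\cap C^2$ is closed in $C^2$.

*The exceptional sets have empty interior.* Suppose that $\mathcal F\cap C^k$ has an interior point, where $k\le2$. Then there is a smooth $z_0$ such that $z=z_0+u\in\mathcal F$ for every smooth $u$ of sufficiently small $C^2$ norm. Take $u$ supported in $0<x<T/2$, and let $A,Y$ correspond to $z$. The constants $C$ below do not depend on $u$, $A$ or $Y$.

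The first variation shows that $A_v(\nabla z,Y')$ is Lipschitz along the curve, with derivative $A_p\cdot\nabla z_y$ bounded by $C$. Since $A_{vv}\ge1/N$, the slope $Y'$ is also Lipschitz with constant $C$.

Fix a smooth $\phi$ that vanishes at $\pm T$ and equals $1$ on $[0,T/2]$. The second variation gives

$$\int\Big\{A_{vv}\phi'^2+2(A_{pv}\cdot\nabla z_y)\phi\phi'+\big[A_{pp}(\nabla z_y,\nabla z_y)+A_p\cdot\nabla z_{yy}\big]\phi^2\Big\}dx\ge0.$$

All terms are bounded by $C$, except the one containing third derivatives of $u$. Therefore $\int A_p\cdot\nabla u_{yy}\,dx\ge-C$. Along the curve,

$$A_p\cdot\nabla u_{yy}=A_{p_1}\frac d{dx}\big[u_{yy}(x,Y(x))\big]+B\,u_{yyy}.$$

The coefficient $A_{p_1}$ is Lipschitz along the curve with constant $C$, and $u_{yy}$ is bounded. Integration by parts therefore bounds the integral of the first term. We conclude that

$$\int B\,u_{yyy}(x,Y(x))\,dx\ge-C. \tag{11}$$

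We now construct the lens. Let $g$ be smooth and compactly supported, with $g(v)=v^3$ near $J$. Choose smooth cutoffs $0\le\chi_j\le1$, compactly supported in $(0,T/2)$, such that $|x\chi_j'|$ and $|x^2\chi_j''|$ are uniformly bounded and $\int\chi_j\,dx/x\to\infty$. Put

$$u_j(x,y)=-\varsigma\epsilon\,\chi_j(x)\,x^2g(y/x).$$

The $C^2$ norms of these functions are $O(\epsilon)$, uniformly in $j$. For a fixed small $\epsilon>0$, all of them are therefore allowed.

Since $Y(x)/x\in J'$, along the curve we have $(u_j)_{yyy}=-6\varsigma\epsilon\chi_j/x$. By Eq. 10, the left side of Eq. 11 is at most

$$-\frac{6\epsilon}{N}\int\chi_j\,\frac{dx}{x},$$

which tends to $-\infty$. This contradiction completes the proof. □
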